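\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\hz}{\hat z}
\newcommand{\hL}{\hat\Lambda}
\newcommand{\tX}{\tilde X}
\newcommand{\tx}{\tilde x}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}

\title{Sharp conditions for the asymptotic normality of Sobol index estimators based on Gaussian process regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}

The Sobol index of a simulator is often estimated by running a Monte-Carlo scheme with $m$ particles on a Gaussian process regression built from $T$ runs at $n$ points. For an idealized regression ($n=\infty$), Le Gratiet proved asymptotic normality when $mB_T^2\to0$, where $B_T^2$ is the order of the integrated mean squared error. We show that the necessary and sufficient condition is $m(B_T^4+1/T)\to0$, both for the idealized regression and for the actual one with a bounded number of replications. We then prove a central limit theorem in which the error of the surrogate need not be negligible. After bias correction and studentization, the estimator is asymptotically normal for every bounded continuous kernel with a nondegenerate index if and only if $\min(m,T)=o(n^2/\log^2n)$. For Mat\'ern kernels on a cube no relation between $m$, $n$ and $T$ is needed, even for noise-free observations.

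\paragraph{Keywords:} Sobol index, Gaussian process regression, stochastic simulators, central limit theorem, bias correction.

\section{Introduction}

The Sobol index of a group of inputs is the share of the output variance that this group explains \cite{Sobol}. Its Monte-Carlo estimation needs many evaluations, so an expensive simulator is usually replaced by a meta-model. A confidence interval must then deal with two errors, and one has to know how the simulation budget $T$ should grow with the Monte-Carlo size $m$.

Janon, Klein, Lagnoux, Nodet and Prieur \cite[Theorem 3.4]{Janon} showed that the Monte-Carlo central limit theorem survives when the variance of the meta-model error is $o(1/m)$. They obtain a converse provided that a certain correlation term does not tend to zero, and they observe that a variance $o(m^{-1/2})$ is enough when the error is an independent additive noise \cite[Section 4.2]{Janon}. Our starting point is Theorem 1 of Le Gratiet \cite{LG}. There the simulator is a Gaussian process, and the regression is replaced by an idealized version with infinitely many design points, motivated by \cite{LGG}. The theorem gives asymptotic normality if $mB_T^2\to0$, and asserts an error of order at least $B_T$ if $mB_T^2\to\infty$.

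Later work includes risk bounds for general meta-models \cite{Panin} and asymptotic normality for joint meta-models \cite{ZCW}. Le Gratiet, Cannamela and Iooss \cite{LCI}, following \cite{OO,Marrel}, bring the posterior covariance into the estimator and assess the two errors by simulation. For a fixed regression function, root-$n$ limit theorems are known under regularity conditions: smoothness in \cite{DaVeiga}, or a regression error $o_P(n^{-1/4})$ in \cite[Theorem 2.4]{DH}. For $\int f^2$ in white noise, Castillo and Rousseau \cite{CR} obtain a recentred Bernstein--von Mises theorem above smoothness $1/4$.

We keep the model of \cite{LG}, in which $f$ is drawn from a Gaussian process with known kernel, and we improve its theorem in three ways.
\begin{enumerate}
\item We find the exact condition for its conclusion, and we remove the idealization (Theorem \ref{th1}). For the tensorised Mat\'ern kernels considered in \cite{LG}, the condition is simply $m/T\to0$. It follows that the second assertion of \cite[Theorem 1]{LG} is not correct.
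\item We prove a central limit theorem which includes the meta-model error, for a corrected estimator taken from \cite{LCI}. No smoothness and no rate of convergence of the regression are assumed. We determine exactly the range of $(m,n,T)$ in which it holds for all kernels (Theorem \ref{th2}). For Mat\'ern kernels it always holds (Proposition \ref{matern}).
\item With a bounded number of replications we identify the limit variance, and show that the contribution of the meta-model cannot be reduced by any estimator (Theorem \ref{th3}).
\end{enumerate}
The gain comes from the independence of the regression error and the predictor. The part of the index error which is linear in the regression error is centred, and is typically far smaller than its Cauchy--Schwarz bound $B_T$. The quadratic part has a mean which can be computed. The main work is to control both parts for a finite design, with no assumption on the eigenfunctions of the kernel.

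\section{Gaussian process regression for stochastic simulators}

Subsection \ref{models} defines the actual and the idealized regressions. Subsection \ref{error} gives the estimates on their errors which are used in the sequel.

\subsection{The actual and the idealized regressions}\label{models}

Let $\mu$ be a probability measure on an open set $Q\subset\R^d$. Let $f$ be a centred Gaussian process on $Q$ with a continuous kernel $k$ such that $\kappa=\sup_xk(x,x)<\infty$. On the support of $\mu$ we have the Mercer and Karhunen--Lo\`eve expansions (see \cite{SS})
\[
k(x,\tx)=\sum_{p\ge0}\lambda_p\phi_p(x)\phi_p(\tx),\qquad f=\sum_{p\ge0}\sqrt{\lambda_p}\,\xi_p\phi_p .
\]
Only positive eigenvalues are kept, $\sum_p\lambda_p\le\kappa$, the $\phi_p$ are orthonormal in $L^2_\mu$, and the $\xi_p$ are independent $\mathcal N(0,1)$. We write $H$ for the closed span of the $\phi_p$ and $\Pi$ for the orthogonal projection on $H$.

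The design points $x_1,\dots,x_n$ are drawn independently from $\mu$, and the simulator is run $r=T/n$ times at each of them. With $\tau=\sigma_\varepsilon^2/T$, where $\sigma_\varepsilon^2>0$ is the variance of one run, the averaged outputs are $z_i=f(x_i)+\varepsilon_i$ with $\varepsilon_i\sim\mathcal N(0,n\tau)$. The process, the design and the noises are independent. The predictor is
\begin{equation}\label{blup}
\hz(x)=\mathbf k(x)'(\mathbf K+n\tau\mathbf I)^{-1}\mathbf z,
\qquad \mathbf k(x)=[k(x,x_i)]_i,\quad \mathbf K=[k(x_i,x_j)]_{i,j}.
\end{equation}
We also allow either of two limiting cases.
\begin{itemize}
\item \emph{Noise-free observations}, written $T=\infty$. Then $\tau=0$ and (\ref{blup}) uses the pseudo-inverse.
\item \emph{The idealized regression} of \cite{LG}, written $n=\infty$. One observes $z_p=\sqrt{\lambda_p}\xi_p+\varepsilon_p^*$ with independent $\varepsilon^*_p\sim\mathcal N(0,\tau)$, and $\hz=\sum_p\lambda_p(\lambda_p+\tau)^{-1}z_p\phi_p$. We then read $1/n$ and $(\log n)/n$ as $0$.
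\end{itemize}
Throughout, $n=n_m$ and $T=T_m$ are deterministic and tend to infinity with $m$. The condition $T=O(n)$ covers both a bounded number of replications and the idealized regression. We put
\[
B_T^2=\sum_p\min(\lambda_p,\tau),\qquad \rho=\sqrt\tau+n^{-1/2}.
\]
Both tend to zero, and $B_T$ is the quantity used in \cite{LG}. For possibly random $a_m\ge0$, $Y_m=O_P(a_m)$ means $\lim_{K\to\infty}\limsup_m\PP(|Y_m|>Ka_m)=0$, and $Y_m=o_P(a_m)$ means $\PP(|Y_m|>\eta a_m)\to0$ for all $\eta>0$. We write $a_m\asymp_Pb_m$ when each is $O_P$ of the other. Unmarked norms are Hilbert or operator norms, and $\HS$ denotes the Hilbert--Schmidt norm.

\subsection{The regression error}\label{error}

Let $\D$ be the $\sigma$-field of the design, and $\G$ that of the design and the observations. Define
\[
\varphi(x)=(\sqrt{\lambda_p}\phi_p(x))_p\in\ell^2,\qquad J:\ell^2\to L^2_\mu,\quad Ja=\ip{a}{\varphi(\cdot)},
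\]
\[
\Lambda=J^*J=\mathrm{diag}(\lambda_p),\qquad \hL=\frac1n\sum_{i=1}^n\varphi(x_i)\otimes\varphi(x_i),\qquad W=\tau(\hL+\tau)^{-1}.
\]
If $n=\infty$ we set $\hL=\Lambda$. If $\tau=0$, $W$ is the projection on $\ker\hL$. Given $\G$, the error $e=f-\hz$ is a centred Gaussian process. By the Woodbury identity its kernel is $\hat k(x,\tx)=\ip{\varphi(x)}{W\varphi(\tx)}$, so its covariance operator on $L^2_\mu$ is
\[
\Sigma=JWJ^* .
\]
This operator depends only on the design, and $\tr\Sigma$ is the integrated mean squared error.

For $u\in H$ put $\Ee(u)=n^{-1}\sum_iu(x_i)\varepsilon_i$ and $\|u\|_n^2=n^{-1}\sum_iu(x_i)^2$. If $n=\infty$, put $\Ee(u)=\sum_p\ip{u}{\phi_p}\varepsilon_p^*$ and $\|u\|_n=\|u\|$. Given $\D$, $\Ee(u)$ is $\mathcal N(0,\tau\|u\|_n^2)$. Finally, for $\alpha\in(0,1]$ consider the inequality
\begin{equation}\label{interp}
\|Ja\|_{L^\infty_\mu}\le C_0\|a\|^{\alpha}\|Ja\|^{1-\alpha}\qquad\text{for all }a\in\ell^2 .
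\end{equation}
It always holds with $\alpha=1$ and $C_0=\sqrt\kappa$.

\begin{prop}\label{cov}
\begin{enumerate}
\item[(a)] $\E\tr\Sigma\to0$ and $\|\Sigma\|_\HS=o_P(\rho)$.
\item[(b)] For fixed $u\in H$, let $R(u)=\ip ue+\Ee(u)$ and $\delta(u)^2=\E[R(u)^2|\D]$. Then $\delta(u)=o_P(\rho)$ and $\E\delta(u)^2\le2(\kappa+1)\rho^2\|u\|^2$.
\item[(c)] Under (\ref{interp}), $\|\Sigma\|=O_P\big(\tau+((\log n)/n)^{1/\alpha}\big)$.
\item[(d)] If $T=O(n)$, then $\tr\Sigma\asymp_PB_T^2$.
\end{enumerate}
\end{prop}

The argument for (c) is standard in kernel ridge regression (see for instance \cite{FS}), and the upper bound in (d) is due to Mourtada and Rosasco \cite{MR}.

\begin{proof}[Proof of Proposition \ref{cov}]
We use $0\preceq W\preceq I$, $0\preceq W\hL\preceq\tau I$, $W\hL\preceq\hL$ and $\E\|\hL-\Lambda\|_\HS^2\le\kappa^2/n$. The operators $\Sigma$ and $W^{1/2}\Lambda W^{1/2}$ have the same nonzero eigenvalues. We also use the following fact, which is Markov's inequality applied to the tail of the series.
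\begin{quote}
(D) If $Y_{m,p}\ge0$, $\E Y_{m,p}\le C\lambda_p$, and $Y_{m,p}=o_P(1)$ for each $p$, then $\sum_pY_{m,p}=o_P(1)$.
\end{quote}

(a) Let $(\iota_p)$ be the canonical basis of $\ell^2$. Then
\[
\lambda_p\|W^{1/2}\iota_p\|=\|W^{1/2}\Lambda\iota_p\|\le\sqrt{\kappa\tau}+\|\hL-\Lambda\|=o_P(1).
\]
Hence $W_{pp}=o_P(1)$, and $\E\tr\Sigma=\sum_p\lambda_p\E W_{pp}\to0$ by dominated convergence.

For $u\in H$ let $D(u)=n^{-1}\sum_iu(x_i)\varphi(x_i)-J^*u$, with $D(u)=0$ if $n=\infty$. This is a centred empirical mean, so $\E\|D(u)\|^2\le\kappa\|u\|^2/n$. Let $\pi_L$ be the projection on the first $L$ coordinates. We have
\[
\|W^{1/2}D(u)\|\le\|W^{1/2}\pi_L\|\,\|D(u)\|+\|(I-\pi_L)D(u)\| .
\]
For fixed $L$ the first term is $o_P(n^{-1/2})$. The second has mean square at most $n^{-1}\int u^2\|(I-\pi_L)\varphi\|^2d\mu$, and this integral tends to $0$ as $L\to\infty$. Thus
\begin{equation}\label{WD}
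\|W^{1/2}D(u)\|=o_P(n^{-1/2}).
\end{equation}
Now $\|\Sigma\|_\HS\le\|W\hL\|_\HS+\|W^{1/2}(\hL-\Lambda)\|_\HS$. For the first term,
\[
\E\|W\hL\|_\HS^2\le\tau\,\E\tr(W\hL)\le\tau\sum_p\E\min(\tau,\hL_{pp})\le\tau B_T^2 .
\]
The square of the second term is $\sum_p\lambda_p\|W^{1/2}D(\phi_p)\|^2$, which is $o_P(\rho^2)$ by (\ref{WD}) and (D).

(b) If $n=\infty$, then $R(\phi_p)=\tau z_p/(\lambda_p+\tau)$. So $\delta(u)^2=\tau\sum_p\ip u{\phi_p}^2\tau/(\lambda_p+\tau)$, and both claims follow. If $n<\infty$, write
\[
R(u)=\Big(\ip ue-\frac1n\sum_iu(x_i)e(x_i)\Big)+\frac1n\sum_iu(x_i)\big(z_i-\hz(x_i)\big).
\]
Given $\D$, the first term has variance $\|W^{1/2}D(u)\|^2$. The second vanishes if $\tau=0$. Otherwise the residual vector is $n\tau(\mathbf K+n\tau\mathbf I)^{-1}\mathbf z$, so the second term has variance $\tau^2\mathbf u'(\mathbf K+n\tau\mathbf I)^{-1}\mathbf u$, where $\mathbf u=[u(x_i)]_i$. This is at most $\tau\|u\|_n^2$. When $u=Ja$ it is also at most $\tau^2\|a\|^2$, because $\mathbf K$ is the Gram matrix of the $\varphi(x_i)$. By the triangle inequality, for every $a\in\ell^2$,
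\[
\delta(u)\le\|W^{1/2}D(u)\|+\tau\|a\|+\sqrt\tau\,\|u-Ja\|_n .
\]
The choice $a=0$ gives the moment bound. Since $\E\|u-Ja\|_n^2=\|u-Ja\|^2$ can be made arbitrarily small, (\ref{WD}) gives $\delta(u)=o_P(\rho)$.

(c) If $n=\infty$ then $\|\Sigma\|\le\tau$, so let $n<\infty$. For $\theta>0$ put $y(x)=(\Lambda+\theta)^{-1/2}\varphi(x)$ and $\Gamma=\Lambda(\Lambda+\theta)^{-1}=\int y\otimes y\,d\mu$. Apply (\ref{interp}) to $a=(\Lambda+\theta)^{-1/2}b$, with $b$ in a countable dense subset of the unit sphere. Since $\|a\|\le\theta^{-1/2}$ and $\|Ja\|\le1$, we get
\begin{equation}\label{lev}
\|y(x)\|^2\le K:=C_0^2\theta^{-\alpha}\quad\mu\text{-a.e.},\qquad\text{hence}\qquad\tr\Gamma\le K .
\end{equation}
The matrix Bernstein inequality \cite[Theorem 7.7.1]{Tropp} states that, for independent centred symmetric matrices with $\|Z_i\|\le b$ and $\sum_i\E Z_i^2\preceq U$, and for $t\ge\|U\|^{1/2}+b/3$,
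\[
\PP\Big(\lambda_{\max}\Big(\sum_iZ_i\Big)\ge t\Big)\le4\,\frac{\tr U}{\|U\|}\exp\Big(-\frac{t^2/2}{\|U\|+bt/3}\Big).
\]
Choose $\theta$ so that $K=n/(28\log n)$. For large $n$ we have $\|\Gamma\|\ge1/2$. Apply the inequality to the leading $L\times L$ blocks of $Z_i=(\Gamma-y(x_i)\otimes y(x_i))/n$ and $U=K\Gamma/n$, with $b=K/n$ and $t=1/2$, and let $L\to\infty$. With probability at least $1-8Kn^{-3}$ we obtain $\Lambda-\hL\preceq(\Lambda+\theta)/2$, that is $\Lambda\preceq2\hL+\theta$. On this event $\|W^{1/2}\Lambda W^{1/2}\|\le2\tau+\theta$.

(d) Let $I_T=\sum_p\tau\lambda_p/(\lambda_p+\tau)$, so that $B_T^2/2\le I_T\le B_T^2$. If $n=\infty$ then $\tr\Sigma=I_T$. Otherwise \cite[Lemma 2]{MR} gives
\[
\E\tr[(\hL+\tau)^{-1}\Lambda]\le\Big(1+\frac\kappa{n\tau}\Big)\tr[(\Lambda+\tau)^{-1}\Lambda].
\]
It is stated in finite dimension, and extends to $\ell^2$ by truncation and Fatou's lemma. Hence $\E\tr\Sigma=O(I_T)$. Conversely $W_{pp}\ge\tau/(\hL_{pp}+\tau)$ by Jensen's inequality, so the Cauchy--Schwarz inequality gives
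\[
I_T^2\le\tr\Sigma\cdot\sum_p\frac{\tau\lambda_p(\hL_{pp}+\tau)}{(\lambda_p+\tau)^2}.
\]
The last sum has expectation $I_T$. Therefore $I_T=O_P(\tr\Sigma)$.
\end{proof}

\section{Asymptotic normality of the Sobol index estimators}

We define the index and two estimators in Subsection \ref{est}, and state the theorems in Subsection \ref{main}.

\subsection{The Sobol index and its estimators}\label{est}

Suppose that $\mu=\mu_1\otimes\mu_2$ on $\R^{d_1}\times\R^{d_2}$, with $d_1,d_2\geq1$. Let $X=(X^1,X^2)\sim\mu$ and $\tX=(X^1,\tX^2)$, where $\tX^2$ is an independent copy of $X^2$. Let $(X_i,\tX_i)_{i\ge1}$ be independent copies of $(X,\tX)$, independent of $f$ and $\G$. The symbols $\PP_X$ and $\E_X$ refer to these variables alone. Consider the orthogonal projections of $L^2_\mu$
\[
P_0u=u-\E_Xu(X),\qquad P_1u=\E_X[u(X)|X^1]-\E_Xu(X).
\]
They satisfy $P_1\preceq P_0$. Put $V_j(u)=\|P_ju\|^2$ and $S(u)=V_1(u)/V_0(u)$. The total variance is $V=V_0(f)$, and the closed Sobol index of $X^1$ is $S=S(f)$. We assume that there is something to estimate:
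\begin{center}
(A)\qquad $V>0$ almost surely, and $S$ is not almost surely constant.
\end{center}
Since $f$ has full support in $H$, this holds whenever $H=L^2_\mu$ and neither $\mu_1$ nor $\mu_2$ is a Dirac mass. Every stationary kernel with a positive spectral density has $H=L^2_\mu$.

The Monte-Carlo versions of $V_1$ and $V_0$ are
\[
V_{1,m}(u)=\frac1m\sum_iu(X_i)u(\tX_i)-\frac1{m^2}\sum_{i,l}u(X_i)u(\tX_l),\qquad
V_{0,m}(u)=\frac1m\sum_iu(X_i)^2-\Big(\frac1m\sum_iu(X_i)\Big)^2 .
\]
Let $\G^+$ be generated by $\G$ and the Monte-Carlo sample. The plug-in estimator of \cite{LG} and the corrected estimator of \cite[Section 3.3]{LCI} are
\[
S_{T,m}=\frac{V_{1,m}(\hz)}{V_{0,m}(\hz)},\qquad
\bar S_m=\frac{\bar V_{1,m}}{\bar V_{0,m}}\quad\text{with}\quad\bar V_{j,m}=\E[V_{j,m}(f)|\G^+].
\]
A ratio with a zero denominator is set to $0$. We normalize $\bar S_m$ by
\begin{equation}\label{sm}
s_m^2=\frac{v_m}m+\frac{w_m^2}{\bar V_{0,m}^2},\qquad
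w_m^2=\var\big(V_{1,m}(f)-\bar S_mV_{0,m}(f)\,\big|\,\G^+\big),
\end{equation}
where, with $\hz_c=\hz-m^{-1}\sum_i\hz(X_i)$,
\[
v_m=\frac1{m\bar V_{0,m}^2}\sum_i\hz_c(X_i)^2\big(\hz_c(\tX_i)-\bar S_m\hz_c(X_i)\big)^2 .
\]
These quantities need no eigenfunction and no integral. Let $\hat{\mathbf z}$ and $\mathbf C$ be the posterior mean and covariance of $f$ at the $2m$ Monte-Carlo points, let $\mathbf M_j$ be the symmetric matrix of the form $V_{j,m}$, and let $\mathbf M=\mathbf M_1-\bar S_m\mathbf M_0$. Then
\[
\bar V_{j,m}=\hat{\mathbf z}'\mathbf M_j\hat{\mathbf z}+\tr(\mathbf M_j\mathbf C),\qquad
w_m^2=4\hat{\mathbf z}'\mathbf{MCM}\hat{\mathbf z}+2\tr(\mathbf{MCMC}).
\]

The limits involve $t_j=\tr(P_j\Sigma)$ and the following random variables, where $f_c=P_0f$:
\[
\psi(x,\tx)=\frac{f_c(x)(f_c(\tx)-Sf_c(x))}V,\qquad v=\E_X\psi(X,\tX)^2,\qquad M_m=\frac1m\sum_{i=1}^m\psi(X_i,\tX_i),
\]
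\[
g=\Pi(P_1-SP_0)f,\qquad\gamma=2\|g\|/V .
\]
We have $\E_X\psi=0$, and $v$ is the asymptotic variance found in \cite{Janon,LG}. If $H=L^2_\mu$, Pythagoras' theorem gives $\gamma^2=4S(1-S)/V$.

\subsection{Theorems on the asymptotic normality}\label{main}

The conclusion of \cite[Theorem 1]{LG} is the following property:
\begin{center}
(N)\qquad for every interval $I$, \ $\PP_X\big(\sqrt m(S_{T,m}-S)\in I\big)\to\mathcal N(0,v)(I)$ \ in probability.
\end{center}

\begin{theorem}[Exact condition for the plug-in estimator]\label{th1}
Assume (A). Then (N) holds if and only if $m(t_0^2+w_m^2)\to0$ in probability. If $T=O(n)$, and in particular for the idealized regression, then
\[
|S(\hz)-S|\asymp_PB_T^2+T^{-1/2},
\]
and (N) holds if and only if
\begin{equation}\label{iff}
m\big(B_T^4+1/T\big)\longrightarrow0 .
\end{equation}
\end{theorem}

Suppose that $k$ has infinite rank. Then $B_T^2/\tau\to\infty$, so (\ref{iff}) is strictly weaker than $mB_T^2\to0$. Moreover $S_{T,m}-S(\hz)=O_P(m^{-1/2})$ by Lemma \ref{mc} below. So, for the idealized regression, $mB_T^2\to\infty$ implies $B_T^{-1}(S_{T,m}-S)\to0$ in probability. The second assertion of \cite[Theorem 1]{LG}, which bounds this quantity below by a positive constant, therefore fails for all such kernels.

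Property (N) forces the meta-model error to be negligible. The next theorem does not.

\begin{theorem}[Asymptotic normality of the corrected estimator]\label{th2}
Assume (A). If
\begin{equation}\label{range}
\min(m,T)\Big(\frac{\log n}n\Big)^2\longrightarrow0,
\end{equation}
then, with $\Phi$ the standard normal distribution function,
\begin{equation}\label{clt}
\sup_{t\in\R}\Big|\PP\Big(\frac{\bar S_m-S}{s_m}\le t\,\Big|\,\G\Big)-\Phi(t)\Big|\longrightarrow0\quad\text{in probability.}
\end{equation}
Under (\ref{interp}), the exponent $2$ in (\ref{range}) can be replaced by $2/\alpha$.

Conversely, let $(n_m,T_m)$ be any sequence for which (\ref{range}) fails, and let $\mu$ be uniform on $(0,1)^2$. There is a bounded continuous kernel satisfying (A) for which $(\bar S_m-S)/s_m$ does not converge in law to $\mathcal N(0,1)$.
\end{theorem}

Thus $\bar S_m\pm\Phi^{-1}(1-a/2)\,s_m$ has asymptotic coverage $1-a$. This is true for every $m\to\infty$ as soon as the number of replications is $o(n/\log^2n)$. For noise-free observations it is true when $m=o(n^2/\log^2n)$.

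\begin{theorem}[Limit variance and optimality]\label{th3}
Assume (A) and $T=O(n)$. There are $\mathcal N(0,1)$ variables $G_m$, each independent of $f$, the design and the Monte-Carlo sample, such that
\begin{align}
\bar S_m-S&=M_m+\gamma\sqrt\tau\,G_m+o_P(m^{-1/2}+T^{-1/2}),\label{exp1}\\
S_{T,m}-\bar S_m&=\frac{St_0-t_1}{V-t_0}+o_P(m^{-1/2}+T^{-1/2}),\label{exp2}\\
s_m^2&=\Big(\frac vm+\frac{\gamma^2\sigma_\varepsilon^2}T\Big)(1+o_P(1)).\label{exp3}
\end{align}
The convergence (\ref{clt}) also holds when one conditions on $f$ instead of $\G$. Finally, all $\G^+$-measurable estimators $\tilde S_m$ satisfy
\begin{equation}\label{opt}
\limsup_m\PP\big(|\tilde S_m-S|\le t\gamma\sqrt\tau\big)\le2\Phi(t)-1\qquad(t>0),
\end{equation}
and $\bar S_m$ attains this bound when $m/T\to\infty$.
\end{theorem}

The rate $T^{-1/2}$ is reached however slowly $B_T$ decreases. This does not conflict with the regularity conditions of \cite{CR,DaVeiga,DH}. Those results concern a fixed function, whereas here $f$ is drawn from a known Gaussian law, which the correction uses.

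The converse in Theorem \ref{th2} is proved in Section \ref{sharp}. The other assertions are proved in Appendix \ref{app}.

\section{Examples of asymptotic normality}

In this section $Q=(0,1)^d$, and $\mu=\mu_1\otimes\mu_2$ has a density bounded above and below by positive constants. Assumption (A) holds for all the kernels considered.

\subsection{Tensorised and isotropic Mat\'ern kernels}

Let $\nu>0$. The spectral density of a Mat\'ern-$\nu$ kernel is comparable to $\omega^{-2\beta}$, where
\[
\omega(t)=\prod_{i=1}^d(1+|t_i|),\ \ \beta=\nu+\frac12\quad\text{(tensorised)},\qquad
\omega(t)=(1+|t|)^d,\ \ \beta=\frac\nu d+\frac12\quad\text{(isotropic)}.
\]

\begin{prop}\label{matern}
For these kernels, (\ref{clt}) holds for all sequences $n,T\to\infty$, including $T=\infty$. Moreover (\ref{interp}) holds for every $\alpha\in(1/(2\beta),1]$, and $B_T^2=T^{-1+1/(2\beta)+o(1)}$.
\end{prop}

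The last two facts are classical; we include them because they come with the proof.

\begin{proof}[Proof of Proposition \ref{matern}]
Let $\mathcal F$ be the Fourier transform, and let $\mathcal H$ be the space of functions on $\R^d$ with $\|h\|_{\mathcal H}=\|\omega^\beta\mathcal Fh\|_{L^2}<\infty$. The range of $J$ is the reproducing kernel space of $k$ on $Q$. It consists of the restrictions of the elements of $\mathcal H$, and $\|a\|$ is equivalent to the quotient norm of $Ja$ \cite[Chapter 10]{Wendland}.

\emph{Upper bounds.} Stein's extension operator \cite[Chapter VI]{Stein} is bounded on all Sobolev spaces of nonnegative integer order, hence of nonnegative real order by interpolation. We use it on $Q$ in the isotropic case, and we use the tensor power of its one-dimensional version in the tensorised case. It extends $Ja$ to a function $h$ with $\|h\|_{L^2}\le C\|Ja\|$ and $\|h\|_{\mathcal H}\le C\|a\|$. If $2\alpha\beta>1$ then $\omega^{-\alpha\beta}\in L^2$, and H\"older's inequality gives
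\[
\|h\|_\infty\le C\|\mathcal Fh\|_{L^1}\le C\|\omega^{\alpha\beta}\mathcal Fh\|_{L^2}\le C\|a\|^\alpha\|Ja\|^{1-\alpha}.
\]
This is (\ref{interp}). Then (\ref{lev}) with $\theta=\tau$ gives $B_T^2\le2I_T\le C\tau^{1-\alpha}$.

\emph{Lower bounds.} For each integer $n$ there is a space $U_n$ of real trigonometric polynomials $h=\sum_jh_je^{2\pi ij\cdot x}$, of dimension at least $2n$, whose frequencies satisfy $\omega(2\pi j)\le Cn$, and such that $\int h(x^1,\cdot)\,d\mu_2=0$ for all $x^1$. In the tensorised case, take the polynomials of degree at most $n$ in the last variable and impose one constraint. In the isotropic case, take degree at most $L=\lceil(2n)^{1/d}\rceil$ in each variable; the constraints leave dimension at least $(2L+1)^d-(2L+1)^{d_1}\ge2n$.

Fix a smooth compactly supported $\chi$ equal to $1$ on $Q$. Since $\omega(t+t')\le\omega(t)\omega(t')$, each $h\in U_n$ satisfies
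\[
\omega(t)^\beta|\mathcal F(\chi h)(t)|\le Cn^\beta\sum_j|h_j|\,(\omega^\beta|\mathcal F\chi|)(t-2\pi j).
\]
The function $\omega^\beta|\mathcal F\chi|$ decreases rapidly. The Cauchy--Schwarz inequality and Parseval's identity therefore give $\|\chi h\|_{\mathcal H}\le Cn^\beta\|h\|$. So $h=Ja$ with
\begin{equation}\label{bern}
\|h\|^2\ge cn^{-2\beta}\|a\|^2 .
\end{equation}
By the min-max principle, at least $2n$ eigenvalues are no smaller than $cn^{-2\beta}$. Hence $B_T^2\ge c'\tau^{1-1/(2\beta)}$, which completes the estimate of $B_T^2$.

\emph{Normality.} We use $A=P_1-\bar SP_0$ and $w$ from Appendix \ref{app}. By Lemma \ref{crit}, it suffices to prove $\|\Sigma\|=o_P(w)$. Lemma \ref{wlem} gives $\tau=o_P(w)$, which settles the case $n=\infty$. Let $n<\infty$. The vectors $a$ such that $h=Ja$ lies in $U_n$ and vanishes at $x_1,\dots,x_n$ form a space of dimension at least $n$. On this space $\hL a=0$, $Wa=a$, $P_1h=0$ and $P_0h=h$. By (\ref{bern}),
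\[
\ip a{W^{1/2}J^*AJW^{1/2}a}=-\bar S\|h\|^2\le-c\bar Sn^{-2\beta}\|a\|^2 .
\]
By (\ref{w}), it follows that $w^2\ge2\|W^{1/2}J^*AJW^{1/2}\|_\HS^2\ge2c^2\bar S^2n^{1-4\beta}$, and $\bar S\to S>0$ in probability. Choose $\alpha\le1$ with $2\beta-1/2<1/\alpha<2\beta$. Proposition \ref{cov}(c) gives $\|\Sigma\|=O_P(\tau)+o_P(n^{1/2-2\beta})=o_P(w)$.
\end{proof}

Let $T=O(n)$. The condition of \cite{LG} corresponds to the critical budget $T=m^{2\beta/(2\beta-1)+o(1)}$. By Theorem \ref{th1}, if $\beta>1$ then (N) holds if and only if $m/T\to0$. This covers all tensorised kernels with $\nu>1/2$; for $\nu=3/2$ the exponent drops from $4/3$ to $1$. If $\beta\le1$, the true critical budget is $m^{\beta/(2\beta-1)+o(1)}$. For the isotropic kernel with $\nu=5/2$ and $d=10$, the exponent drops from $3$ to $3/2$. In all cases the corrected estimator has error $O_P(m^{-1/2})$ with $T=m$.

\subsection{Gaussian kernels}

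The spectral density of a Gaussian kernel is at most $C_\beta\,\omega^{-2\beta}$ for every $\beta$. Its reproducing kernel norm therefore dominates every Mat\'ern norm, and (\ref{interp}) holds for all $\alpha\in(0,1]$. By Theorem \ref{th2}, the convergence (\ref{clt}) holds whenever $\min(m,T)$ grows at most polynomially in $n$. By (\ref{lev}), $B_T^2=T^{-1+o(1)}$. So for $T=O(n)$, property (N) holds if and only if $m/T\to0$.

\section{Illustration of the threshold}\label{sharp}

We prove the converse in Theorem \ref{th2}. A random design leaves holes of mass of order $(\log n)/n$. We build a kernel for which one hole contributes a $\chi^2$ term as large as $s_m$. The notation $\bar S$, $N$, $w$ is that of Appendix \ref{app}.

\subsection{Construction of the kernel}

If (\ref{range}) fails, there is a subsequence $(m_j)_{j\geq1}$, with finite design sizes $n_j$, along which
\[
1/m+\tau=O(\ell_j^2),\qquad\text{where }\ \ell_j=\frac{\log n_j}{2n_j}.
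\]
Let $q_j=\lceil\sqrt{n_j}\rceil$. After thinning the subsequence we may assume
\[
\log n_j\ge4,\qquad\sum_jq_j\ell_j<\tfrac12,\qquad\ell_{j+1}\le\ell_j^2,\qquad e^{-n_{j+1}\ell_j/2}\le\ell_{j+1}^2 .
\]
Block $j$ is the interval between $\sum_{i>j}q_i\ell_i$ and $\sum_{i\ge j}q_i\ell_i$. Cut it into $q_j$ cells of length $\ell_j$, and number all cells by $p\ge1$. For a cell $p$ of block $j$, choose a continuous function $h_p$ of $x^2$, supported in the cell, with integral $0$ and $|h_p|\le1$. We require $|h_p|=1$ on the cell outside a set of length $1/n_j\le\ell_j/2$.

Let also $h_0(x)=u_1(x^1)u_2(x^2)$, with $u_1,u_2$ continuous and bounded by $1$ in absolute value. We require that $\int u_1=0$, that $u_2\ge0$ is supported in $(1/2,1)$, and that $\mu(|h_0|=1)\ge1/4$. Define
\[
f=\sum_{p\ge0}\xi_ph_p,\qquad k(x,\tx)=\sum_{p\ge0}h_p(x)h_p(\tx).
\]
The supports are disjoint and locally finite in $(0,1)^2$. So $k$ is continuous and bounded by $1$, $\lambda_p=\|h_p\|^2$, and $\hL$ is diagonal. The numbers $\vartheta_p=\mu(|h_p|=1)$ satisfy $\vartheta_p\le\lambda_p\le2\vartheta_p$. We have $V=\sum_p\lambda_p\xi_p^2$ and $V_1(f)=c_0\xi_0^2$ with $0<c_0\le\lambda_0$, so (A) holds.

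\subsection{Size of the normalization}

Given $\G$, the $\xi_p$ are independent Gaussian variables with variances $W_{pp}$ and means $\hat\xi_p$, where $\E[\hat\xi_p^2|\D]=1-W_{pp}$. Thus $\var(\xi_p^2|\G)=4\hat\xi_p^2W_{pp}+2W_{pp}^2$ has expectation at most $4\E W_{pp}$. The coefficient of $\xi_p^2$ in $N=V_1(f)-\bar SV$ is at most $\lambda_p$ in absolute value, so $\E w^2\le4\sum_p\lambda_p^2\E W_{pp}$.

Let $L_p$ be the number of design points at which $|h_p|=1$. It is binomial with parameters $n$ and $\vartheta_p$, and $W_{pp}\le\mathbf 1_{\{L_p=0\}}+2n\tau/(L_p+1)$. Since $\E(L_p+1)^{-1}\le1/(n\vartheta_p)$,
\[
\E w^2\le4\sum_p\lambda_p^2e^{-n\vartheta_p}+16\tau .
\]
Take $n=n_j$ with $j\ge2$. In the sum, $p=0$ and the earlier blocks contribute at most $e^{-n_j\ell_{j-1}/2}\le\ell_j^2$. Block $j$ contributes at most $q_j\ell_j^2e^{1-n_j\ell_j}\le6\ell_j^2$. The later blocks contribute at most $\ell_{j+1}\le\ell_j^2$. By Lemma \ref{mc}, $s_{m_j}=O_P(\ell_j)$.

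\subsection{Failure of the Gaussian limit}

Let $Z_j$ count the cells of block $j$ which contain the second coordinate of no design point. Then $\E Z_j=q_j(1-\ell_j)^{n_j}\to1$ and $\E Z_j(Z_j-1)=q_j(q_j-1)(1-2\ell_j)^{n_j}\to1$. By the second moment inequality, $\liminf_j\PP(Z_j\ge1)\ge1/2$.

On $\{Z_j\ge1\}$, let $p$ be the first empty cell and put $V^-=V-\lambda_p\xi_p^2$. Condition on the design, the noises, the Monte-Carlo sample and $f-\xi_ph_p$. This fixes $\bar S_{m_j}$, $s_{m_j}$, $V_1(f)$ and $V^-$, while $\xi_p$ remains standard normal, and
\[
S=F(\xi_p^2),\qquad F(y)=\frac{V_1(f)}{V^-+\lambda_py}.
\]
There is a constant $K$ such that, for large $j$, the event
\[
\Omega_j=\{Z_j\ge1,\ s_{m_j}\le K\ell_j,\ V_1(f)\ge1/K,\ V^-\le K\}
\]
has probability at least $1/4$. It is determined by the conditioning. Fix $t>0$ and let $y=1+17K^4t$. On $\Omega_j$, as soon as $\ell_jy\le K$,
\[
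F(1)-F(y)\ge\frac{\ell_j(y-1)}{8K^3}>2ts_{m_j}.
\]
As $F$ is decreasing, the interval $\bar S_{m_j}\pm ts_{m_j}$ is disjoint from $F([0,1])$ or from $F([y,\infty))$. For $\xi\sim\mathcal N(0,1)$ we have $\PP(\xi^2\le1)\ge\PP(\xi^2\ge y)$. Hence
\[
\liminf_j\PP\big(|\bar S_{m_j}-S|>ts_{m_j}\big)\ge\tfrac14\,\PP(\xi^2\ge1+17K^4t).
\]
Since $K$ does not depend on $t$, the right-hand side exceeds $\PP(\xi^2>t^2)$ for large $t$. This rules out convergence to $\mathcal N(0,1)$.\qed

\section{Conclusion}

With a bounded number of replications, Gaussian process regression perturbs a Sobol index by a bias of order at most $B_T^2$ and by a Gaussian fluctuation of order $T^{-1/2}$. The plug-in estimator keeps its Monte-Carlo limit exactly when both are $o(m^{-1/2})$. The posterior covariance removes the first and measures the second. The resulting studentized estimator is asymptotically normal for all kernels exactly in the range (\ref{range}), and without restriction for Mat\'ern kernels.

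As in \cite{LG}, the kernel and the noise variance are known, and $f$ is a sample of the corresponding process. Estimated or misspecified kernels are not covered.

\appendix
\section{Proofs of Theorems \ref{th1}, \ref{th2} and \ref{th3}}\label{app}

We first check that the limits are nondegenerate. We then treat the Monte-Carlo error and the meta-model error separately, and finally combine them. Assumption (A) is in force. Put
\[
\bar V_j=\E[V_j(f)|\G]=V_j(\hz)+t_j,\qquad\bar S=\bar V_1/\bar V_0\in[0,1],\qquad A=P_1-\bar SP_0 .
\]
Then $\|A\|\le1$. By Proposition \ref{cov}(a), $\bar V_j$ and $V_j(\hz)$ tend to $V_j(f)$, and $\bar S\to S$, in probability. The variable
\[
N=V(S-\bar S)=\ip f{Af}=2\ip{A\hz}e+\ip e{Ae}-\tr(A\Sigma)
\]
is centred given $\G$, with conditional variance
\begin{equation}\label{w}
w^2=4\|\Sigma^{1/2}A\hz\|^2+2\tr(A\Sigma A\Sigma).
\end{equation}
When $V_0(\hz)>0$, which has probability tending to one, we also have the identity
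\begin{equation}\label{bias}
S(\hz)-\bar S=\frac{\bar St_0-t_1}{\bar V_0-t_0}.
\end{equation}

\subsection{Nondegeneracy}

\begin{lemma}\label{nondeg}
The law of $S$ has no atom. Almost surely $\gamma>0$ and $0<v<\infty$.
\end{lemma}

\begin{proof}
Let $F$ be a continuous homogeneous polynomial on $H$ which is not identically zero. Then $F(f)\ne0$ almost surely. Indeed, choose a finitely supported unit vector $a$ with $F(Ja)\ne0$. Write $f=\zeta Ja+f'$, where $\zeta=\sum_pa_p\xi_p$ is independent of $f'$. Given $f'$, $F(f)$ is a polynomial in $\zeta$ with leading coefficient $F(Ja)$.

By (A), for each $s$ the form $V_1-sV_0$ is not identically zero on $H$. So $\PP(S=s)=0$.

By (A) again, $S(\cdot)$ is a nonconstant rational function on some line of $H$, with direction $h$ say. Its derivative along this line is $2F(u)/V_0(u)^2$, where $F(u)=V_0(u)\ip{P_1u}h-V_1(u)\ip{P_0u}h$. Thus $F\not\equiv0$, and $F(f)=V\ip gh$ is almost surely nonzero. So $\gamma>0$.

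We have $v<\infty$ because $f\in L^4_\mu$ almost surely. Put $Y=f_c(X)$ and $\tilde Y=f_c(\tX)$. If $v=0$, then $\PP_X$-almost surely $Y(\tilde Y-SY)=0$ and, by exchangeability, $\tilde Y(Y-S\tilde Y)=0$. As $0<S<1$, on $\{Y\ne0\}$ we get $\tilde Y=SY\ne0$ and then $Y=S^2Y$, which is impossible. So $V=0$, which (A) excludes.
\end{proof}

\subsection{The Monte-Carlo error}

\begin{lemma}\label{mc}
We have
\[
S_{T,m}-S(\hz)=M_m+o_P(m^{-1/2}),\qquad\bar S_m-\bar S=M_m+o_P(m^{-1/2}),
\]
\[
w_m=w+o_P(m^{-1/2}),\qquad s_m^2=(v/m+w^2/V^2)(1+o_P(1)).
\]
\end{lemma}

\begin{proof}
Let $\Delta_j(u)=V_{j,m}(u)-V_j(u)$, and let $\Delta_j(u,u')$ be the associated symmetric bilinear form. Write $\|\cdot\|_4$ for the norm of $L^4_\mu$. Then
\begin{equation}\label{bil}
\E_X\Delta_j(u,u')^2\le\frac Cm\|u\|_4^2\|u'\|_4^2 .
\end{equation}
For the empirical means of products, this is the variance bound. For the products of empirical means, it follows from H\"older's inequality, since the centred empirical mean of $u$ has $L^4$ norm at most $C\|u\|_4/\sqrt m$.

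Given $\D$, the variables $e(x)$ and $f(x)+\hz(x)$ are centred Gaussian. Hence $\E\|f+\hz\|_4^4\le C\kappa^2$ and
\begin{equation}\label{e4}
\E\|e\|_4^4=3\,\E\int\hat k(x,x)^2d\mu(x)\le3\kappa\,\E\tr\Sigma\to0 .
\end{equation}
So $\eta_j=\Delta_j(f)-\Delta_j(\hz)=\Delta_j(e,f+\hz)$ satisfies $\E\eta_j^2=o(1/m)$. Since $\Delta_j(\hz)$ is $\G^+$-measurable,
\[
V_{j,m}(\hz)-V_j(\hz)=\Delta_j(f)-\eta_j,\qquad\bar V_{j,m}-\bar V_j=\Delta_j(f)-\eta_j+\E[\eta_j|\G^+].
\]
Also $\Delta_j(f)=O_P(m^{-1/2})$ by (\ref{bil}). It follows that
\[
\bar S_m-\bar S=\frac{(\bar V_{1,m}-\bar V_1)-\bar S(\bar V_{0,m}-\bar V_0)}{\bar V_{0,m}}=\frac{\Delta_1(f)-S\Delta_0(f)}V+o_P(m^{-1/2}),
\]
and likewise for $S_{T,m}-S(\hz)$. The last numerator equals $V_{1,m}(f_c)-SV_{0,m}(f_c)=VM_m+O_P(1/m)$. This proves the first two claims.

Up to a $\G^+$-measurable term, $V_{1,m}(f)-\bar S_mV_{0,m}(f)$ equals $N-(\bar S_m-\bar S)V+\eta_1-\bar S_m\eta_0$. By the triangle inequality for conditional standard deviations,
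\[
|w_m-w|\le|\bar S_m-\bar S|\var(V|\G)^{1/2}+o_P(m^{-1/2}).
\]
This is $o_P(m^{-1/2})$, because $\var(V|\G)\le4\|\hz\|^2\tr\Sigma+2(\tr\Sigma)^2=o_P(1)$.

Finally, $m^{-1}\sum_i(e(X_i)^4+e(\tX_i)^4)=o_P(1)$ by (\ref{e4}). H\"older's inequality and the law of large numbers then give $v_m=m^{-1}\sum_i\psi(X_i,\tX_i)^2+o_P(1)=v+o_P(1)$. As $v>0$, the claim on $s_m$ follows.
\end{proof}

\subsection{The meta-model error}

\begin{lemma}\label{lin}
For $j=0,1$, $\bar V_j-V_j(f)=2\Ee(\Pi P_jf)+o_P(\rho)$. Consequently $\bar V_0-V=O_P(\rho)$ and $\bar S-S=2\Ee(g)/V+o_P(\rho)$.
\end{lemma}

\begin{proof}
Expanding $\hz=f-e$ gives
\[
\bar V_j-V_j(f)=-2\big(\ip{P_jf}e-t_j\big)+\big(\ip e{P_je}-t_j\big).
\]
Given $\D$, the last bracket is centred, with variance at most $2\|\Sigma\|_\HS^2=o_P(\rho^2)$. Put $R_p=\sqrt{\lambda_p}\,R(\Pi P_j\phi_p)$. Since $e\in H$,
\[
\ip{P_jf}e+\Ee(\Pi P_jf)=\sum_p\xi_pR_p ,
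\]
and the left-hand side has mean $t_j$ given $\D$. Given $\D$, the $\xi_p$ and the $R_p$ are jointly Gaussian and centred. By Isserlis' formula, followed by the Cauchy--Schwarz and Bessel inequalities, the conditional variance of the sum is
\[
\sum_p\E[R_p^2|\D]+\sum_{p,q}\E[\xi_pR_q|\D]\,\E[\xi_qR_p|\D]\le2\sum_p\lambda_p\,\delta(\Pi P_j\phi_p)^2 .
\]
This is $o_P(\rho^2)$ by Proposition \ref{cov}(b) and (D), which proves the first claim. The others follow from $\Ee(\Pi P_jf)=O_P(\sqrt\tau)$ and $\bar V_0(\bar S-S)=(\bar V_1-V_1(f))-S(\bar V_0-V)$.
\end{proof}

\begin{lemma}\label{wlem}
We have $\sqrt\tau\,(2\|g\|-o_P(1))\le w\le2\sqrt\tau\,\|g\|+o_P(\rho)$.
\end{lemma}

\begin{proof}
For the lower bound we may assume $\tau>0$. For all $u\in L^2_\mu$ and $a\in\ell^2$,
\[
\ip u{\Sigma u}=\tau\ip{J^*u}{(\hL+\tau)^{-1}J^*u}\ge\tau\big[2\ip u{Ja}-\ip a{(\hL+\tau)a}\big].
\]
Take $u=A\hz$, which tends to $(P_1-SP_0)f$ in probability. Take $a$ such that $Ja$ is the projection $g_L$ of $g$ on the first $L$ eigenfunctions. The bracket tends to $\|g_L\|^2$ in probability. As $L$ is arbitrary, (\ref{w}) gives the lower bound.

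For fixed $u\in L^2_\mu$, $\|\Sigma^{1/2}u\|$ is the standard deviation, given $\D$, of $\ip ue=R(\Pi u)-\Ee(\Pi u)$. By Proposition \ref{cov}(b),
\[
\|\Sigma^{1/2}u\|\le\delta(\Pi u)+\sqrt\tau\|\Pi u\|_n=\sqrt\tau\|\Pi u\|+o_P(\rho).
\]
Since $f$ is independent of the design, this remains true for $u=(P_1-SP_0)f$ and for $u=P_0f$. Now
\[
A\hz=(P_1-SP_0)f+(S-\bar S)P_0f-Ae,\qquad
\E\big[\|\Sigma^{1/2}Ae\|^2\big|\G\big]=\tr(A\Sigma A\Sigma)\le\|\Sigma\|_\HS^2 .
\]
The upper bound follows from (\ref{w}) and Proposition \ref{cov}(a).
\end{proof}

\subsection{Convergence of the sum of the two errors}

\begin{lemma}\label{crit}
If $\|\Sigma\|=o_P(m^{-1/2}+w)$, then (\ref{clt}) holds.
\end{lemma}

\begin{proof}
Diagonalize $\Sigma^{1/2}A\Sigma^{1/2}$. Given $\G$, $N$ has the law of $\sum_l(2b_l\zeta_l+a_l(\zeta_l^2-1))$, with independent standard normal $\zeta_l$, $|a_l|\le\|\Sigma\|$ and $\sum_l(4b_l^2+2a_l^2)=w^2$. The logarithm of the characteristic function of the $l$-th term is
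\[
-\frac12\log(1-2ita_l)-ita_l-\frac{2t^2b_l^2}{1-2ita_l}.
\]
For all real $t$, it differs from $-t^2(a_l^2+2b_l^2)$ by at most $|t|^3|a_l|(\frac43a_l^2+4b_l^2)$. Therefore
\begin{equation}\label{cf}
\big|\log\E[e^{itN}|\G]+t^2w^2/2\big|\le|t|^3\,\|\Sigma\|\,w^2 .
\end{equation}

Let $\bar v$ be $1/m$ plus the value of $v$ computed with $\hz$ in place of $f$. It is positive and $\G$-measurable, and $\bar v\to v$ in probability by (\ref{e4}). Put $\bar s^2=\bar v/m+w^2/\bar V_0^2$. We have $\bar S-S=-N/V$ and $N=O_P(w)$, so Lemma \ref{mc} gives
\[
\frac{\bar S_m-S}{s_m}=\frac{M_m-N/\bar V_0}{\bar s}+o_P(1).
\]
Given $f$ and $\G$, the law of $\sqrt mM_m$ depends only on $f$. By the central limit theorem, its characteristic function converges locally uniformly to that of $\mathcal N(0,v)$, for almost every $f$. Since $(\sqrt m\,\bar s)^{-1}\le\bar v^{-1/2}=O_P(1)$,
\[
\E[e^{itM_m/\bar s}\,|\,f,\G]=\exp\Big(-\frac{t^2\bar v}{2m\bar s^2}\Big)+o_P(1),
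\]
where the remainder is bounded and the main term is $\G$-measurable. Multiply by $e^{-itN/(\bar V_0\bar s)}$ and take the expectation given $\G$. Apply (\ref{cf}) at the point $-t/(\bar V_0\bar s)$, where its right-hand side is at most $|t|^3\|\Sigma\|/(\bar V_0\bar s)=o_P(1)$. We obtain, for every $t$,
\[
\E\big[e^{it(M_m-N/\bar V_0)/\bar s}\,\big|\,\G\big]=e^{-t^2/2}+o_P(1).
\]
The conditional laws thus converge weakly, in probability, to $\mathcal N(0,1)$. As $\Phi$ is continuous, (\ref{clt}) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Let $d_m=\sqrt m(S(\hz)-S)$, which does not depend on the Monte-Carlo sample. By Lemma \ref{mc} and the central limit theorem for $M_m$,
\[
\sup_I\big|\PP_X(\sqrt m(S_{T,m}-S)\in I)-\mathcal N(d_m,v)(I)\big|=o_P(1).
\]
The mass $\mathcal N(x,v)([-1,1])$ is strictly decreasing in $|x|$. So (N) holds if and only if $d_m=o_P(1)$. We claim that
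\begin{equation}\label{order}
|S(\hz)-S|\asymp_Pt_0+w .
\end{equation}

Let $b=S(\hz)-\bar S$. We have $0\le t_1\le t_0$. On $\{t_0>0\}$, the ratio $t_1/t_0$ depends only on the design, which is independent of $S$. Since $S$ has no atom, $\sup_s\PP(|S-s|\le\eta)\to0$ as $\eta\to0$. Together with (\ref{bias}) and $\bar S\to S$, this gives $|b|\asymp_Pt_0$.

Next, $S(\hz)-S=F+o_P(w)$, where $F=b-N/\bar V_0$ and $\E[F^2|\G]=b^2+w^2/\bar V_0^2$. By the Carbery--Wright inequality \cite[Theorem 8]{CW}, a polynomial $F$ of degree at most two in Gaussian variables satisfies
\[
\PP\big(|F|<\eta\,(\E F^2)^{1/2}\big)\le C\sqrt\eta,
\]
with an absolute constant $C$. This passes to $L^2$ limits of such polynomials. Applying it given $\G$, together with Markov's inequality, we get $|F|\asymp_P|b|+w$. This proves (\ref{order}). Since $w_m=w+o_P(m^{-1/2})$, the first assertion follows.

Now let $T=O(n)$, so that $\rho=O(\sqrt\tau)$. Lemmas \ref{nondeg} and \ref{wlem} give $w\asymp_P\sqrt\tau$. Moreover $0\le\tr\Sigma-t_0=\ip1{\Sigma1}\le\|\Sigma\|_\HS=o_P(\sqrt\tau)$. By Proposition \ref{cov}(d), $t_0+w\asymp_PB_T^2+\sqrt\tau$, which gives the remaining assertions.
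\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}, direct part]
Assume (\ref{interp}), which is automatic for $\alpha=1$. The hypothesis says that $((\log n)/n)^{1/\alpha}=o(m^{-1/2}+\sqrt\tau)$. Proposition \ref{cov}(c) then gives $\|\Sigma\|=o_P(m^{-1/2}+\sqrt\tau)$. By Lemmas \ref{nondeg} and \ref{wlem}, $\sqrt\tau=O_P(w)$. So Lemma \ref{crit} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Here $\rho=O(\sqrt\tau)$. Put $G_m=\Ee(g)/(\sqrt\tau\|g\|_n)$, or $G_m=\varepsilon_1/\sqrt{n\tau}$ if $\|g\|_n=0$. Given $f$, the design and the Monte-Carlo sample, this variable is standard normal. Since $\|g\|_n\to\|g\|$ in probability, Lemmas \ref{mc} and \ref{lin} give (\ref{exp1}).

By Lemma \ref{lin}, replacing $(\bar S,\bar V_0)$ by $(S,V)$ on the right of (\ref{bias}) costs $O_P(t_0\rho)=o_P(\rho)$. With Lemma \ref{mc}, this gives (\ref{exp2}). Lemma \ref{wlem} gives $w/V=\gamma\sqrt\tau(1+o_P(1))$, hence (\ref{exp3}). Given $f$, the variables $M_m$ and $G_m$ are independent and $\sqrt mM_m$ converges in law to $\mathcal N(0,v)$. This proves the convergence conditionally on $f$.

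Finally $\|\Sigma\|\le\|\Sigma\|_\HS=o_P(w)$. By (\ref{cf}), the law of $N/w$ given $\G^+$ converges to $\mathcal N(0,1)$ in probability. As $S=\bar S+N/V$, the event in (\ref{opt}) implies
\[
|N/w-c_m|\le t+o_P(1),\qquad c_m=\bar V_0(\tilde S_m-\bar S)/w,
\]
and $c_m$ is $\G^+$-measurable. An interval of length $2t$ has standard normal mass at most $2\Phi(t)-1$, which proves (\ref{opt}). When $m/T\to\infty$, (\ref{exp1}) shows that $\bar S_m$ attains the bound.
\end{proof}

\end{document}
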